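# Extreme Continuous Treatment Effects with Unknown Weights: Lower Bounds and the Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately extreme quantile and tail mean effects of a continuous treatment can be estimated when the adjustment for confounding must be learned. There are $d$ covariates, with an unknown density bounded above and below. The generalized propensity score and the conditional outcome distribution function are Hölder smooth of orders $s_1$ and $s_2$. The counterfactual tails are of Pareto type, with second-order index $\rho>0$ and smoothness $\beta$ in the dose. We assume $\beta>d/(2+1/\rho)$ and $\beta\ge\rho s_2/(1+\rho)$. Put

$$D=2+\frac1\beta+\frac1\rho,\qquad \sigma=\max\Big\{s_1,\ \frac{\rho(s_1+s_2)}{1+\rho}\Big\}.$$

Apart from the usual extrapolation factor, the minimax rate with a known propensity score is $N^{-1/D}$. We prove that this rate remains attainable with an unknown score if and only if $\sigma D\ge d+1$. Below this threshold, and for $s_2\le\max(d-1,1/\rho)s_1$, the minimax exponent is $\min\{2\sigma/(\sigma D+d+1),\sigma/d\}$. Thus outcome smoothness does not improve the exponent until $s_2$ exceeds $s_1/\rho$. In some models, unknown weights cost a power of $N$ in the tail but at most a logarithm at any fixed outcome level.

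## 1 Introduction

This paper determines how much smoothness is needed to adjust for confounding in the far tail of a counterfactual distribution. The targets are the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE) of Huang, Li and Peng (2022). These are the ratios, between two doses, of an extreme quantile and of the mean beyond it.

The estimators of Huang et al. reweight the sample, smooth over the dose with bandwidth $h$, and extrapolate from the level $1-k_N/N$. Their error is of order $(k_Nh)^{-1/2}$ times an extrapolation factor, provided that the uniform error $\delta_N$ of the weights satisfies $k_Nh\delta_N^2\to0$. Since tail rates are slow, one might expect the weights to matter less in the tail than in the body of the distribution. We show that they can matter more. We work under uniform versions of the assumptions of Huang et al. and, as they do, impose a Pareto approximation only on the marginal counterfactual distributions.

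Several papers give sufficient conditions for estimating extreme effects of a binary treatment. Zhang (2018) and Deuber et al. (2024) use sieve estimates of a smooth propensity score. Carl, Padoan and Rizzelli (2026) cover general domains of attraction and any first stage with uniform error $o_P(k_N^{-1/2})$. We know of no published lower bound for an extreme effect that accounts for learning the weights.

For average effects, Robins et al. (2008, 2009) showed that nuisance smoothness enters through the sum $s_1+s_2$, and Kennedy et al. (2024) obtained the corresponding result for conditional effects. Bonvini and Kennedy (2022) construct higher-order estimators of the mean dose-response curve and leave their optimality open. Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of a rough covariate density in related problems. Lower bounds for tail estimation without confounding go back to Hall and Welsh (1984); see also Drees (2001).

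We make three contributions. First, we prove lower bounds in which $s_1+s_2$ is replaced by the smaller index $\sigma$. The proofs use the random sign mixtures of Robins et al. (2009), and moment matching in the spirit of Aronow and Lopatto (2026). The new step is to conceal a change of tail index over the whole observable tail while both counterfactual tails remain exactly Pareto beyond a threshold. Second, we construct an estimator that identifies the threshold $\sigma D=d+1$ exactly, boundary included. Below the threshold it has the optimal exponent when $s_2\le\max(d-1,1/\rho)s_1$. Third, we exhibit models in which confounding is nearly free at fixed outcome levels but polynomially costly in the tail. All three require the lower bounds on $\beta$ in Assumption 2.3.

Section 2 sets out the model. Sections 3 and 4 construct the estimators. Section 5 gives the lower bounds and minimax rates, and Section 6 evaluates them in an example. Section 7 discusses what remains open. Proofs are in the Supplementary Material.

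## 2 Basic Framework

We observe $N$ independent copies of $(T,X,Y)\in[0,1]\times[0,1]^d\times[1,\infty)$, where $Y=Y(T)$. Let $f$ be the density of $X$, let $g(t,x)=f_{T|X}(t|x)$, and let $S(y|t,x)=P(Y>y|T=t,X=x)$. The stabilized weight is $f_T/g$. Under unconfoundedness,

$$\bar F_t(y):=P\{Y(t)>y\}=\int S(y|t,x)f(x)\,dx .$$

Write $q_t(\alpha)$ for the $\alpha$-quantile of $Y(t)$ and $\mathrm{TM}_t(\alpha)=E\{Y(t)\mid Y(t)>q_t(\alpha)\}$. The two effects are

$$\mathrm{EQTE}=\frac{q_{t_1}(\alpha_N)}{q_{t_2}(\alpha_N)},\qquad \mathrm{EATE}=\frac{\mathrm{TM}_{t_1}(\alpha_N)}{\mathrm{TM}_{t_2}(\alpha_N)}.$$

The Hölder norm $\|\cdot\|_s$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the top derivatives. Fix $s_1,s_2,\beta,\rho>0$, $1<\xi_-<\xi_+$ and $L\ge2\xi_+$.

**Assumption 2.1.** Given $X$, the dose $T$ is independent of the potential outcomes. Moreover,

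$$L^{-1}\le f,g\le L,\qquad \|g\|_{s_1}\le L,\qquad \sup_y\|S(y|\cdot,\cdot)\|_{s_2}\le L.$$

**Assumption 2.2.** Each $\bar F_t$ is continuously differentiable on $[1,\infty)$, with $\bar F_t(1)=1$. The function $\xi_t(y)=-y\bar F_t'(y)/\bar F_t(y)$ takes values in $[\xi_-,\xi_+]$. For some function $\gamma$ and all $t,y$,

$$|\xi_t(y)-1/\gamma(t)|\le L\bar F_t(y)^\rho,\qquad \|t\mapsto\log\bar F_t(y)\|_\beta\le L\log(ey).$$

Let $\mathcal P$ be the class of laws satisfying both assumptions.

**Remark 1.** With $s_2=1$, the condition on $S$ is a uniform form of Assumption 3.2(ii) of Huang et al. The first inequality in Assumption 2.2 quantifies their von Mises and second-order conditions; their second-order parameter corresponds to $-\rho$. With $\beta=1$, the second inequality says that their oscillation $\omega_t(y_N,h)$ is $O(h)$.

Define $D$ and $\sigma$ as in the abstract. The following assumption is in force throughout.

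**Assumption 2.3.** (i) $\beta D>d+1$ and $\beta\ge\rho s_2/(1+\rho)$. (ii) The doses $t_1\ne t_2$ are fixed in $(0,1)$, and $p_N:=1-\alpha_N\le N^{-\kappa}$ for a fixed $\kappa>1/(\rho D)$.

The first inequality is equivalent to $\beta>d/(2+1/\rho)$. The second holds whenever $\beta\ge s_2$. Since $\rho D>1$, part (ii) covers all levels with $Np_N=O(1)$.

We treat three targets together:

$$\theta=\gamma(t_1),\qquad \theta=\frac{\log\mathrm{EQTE}}{\log(1/p_N)},\qquad \theta=\frac{\log\mathrm{EATE}}{\log(1/p_N)}. \tag{1}$$

A rate $r_N$ is *attainable* if some estimator, possibly randomized, satisfies $\hat\theta-\theta=O_P(r_N)$ uniformly over $\mathcal P$. It is a *lower bound* if, for some $c>0$,

$$\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P(|\hat\theta-\theta|\ge cr_N)\ge1/4.$$

It is the *minimax rate* if both hold. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$ or $P$.

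## 3 Estimating Averages of the Survival Function

We first estimate $\Theta=\int K(t)\bar F_t(y)\,dt$ for a given threshold $y$ and weight function $K$. Put $Z=\mathbb 1(Y>y)$, $\lambda=S(y|\cdot,\cdot)$ and $d\mu=f(x)\,dt\,dx$. Then $\Theta=\int K\lambda\,d\mu$, while $(T,X)$ has law $g\,d\mu$.

Let $n=N/12$, and cut from the sample eleven disjoint folds with independent Poisson$(n)$ sizes. Their total exceeds $N$ with vanishing probability, so we may treat them as independent Poisson processes. For a fold, write

$$\hat P=n^{-1}\sum_i\delta_{(T_i,X_i,Y_i)},\qquad \hat\mu=dt\otimes n^{-1}\sum_i\delta_{X_i}.$$

Let $M=\lfloor(N/\log^2N)^{1/(d+1)}\rfloor$, and let $m$ be a multiple of $M$ with $m^d\lesssim N/\log^2N$. Partition $[0,1]^{d+1}$ into coarse cubes $Q$ of side $1/M$ and fine cubes $R$ of side $1/m$. Put $k=\lceil\max(s_1,s_2,\beta)\rceil$. Let $\phi_Q$ and $\phi_R$ be the tensor Legendre bases, orthonormal for Lebesgue measure on the cube, of coordinate degrees at most $k$ and $4k$ respectively.

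We need nearly unbiased estimates of inverse Gram matrices. Split one fold at random into $J_0=\lceil3L^4\log N\rceil$ parts, and let $\hat\Gamma_l$ be the unbiased empirical Gram matrix from part $l$. Set

$$\hat H=L^{-2}\sum_{j=0}^{J_0}\ \prod_{l=1}^{j}(\mathrm{Id}-L^{-2}\hat\Gamma_l). \tag{2}$$

Three folds give estimates $\hat H_Q^0,\hat H_Q^1,\hat H_Q^2$ of $(\int_Q\phi_Q\phi_Q^\top g\,d\mu)^{-1}$.

If $R$ has covariate side $B$, then $\int_R\phi_R\phi_R^\top d\mu=\mathrm{Id}\otimes\Gamma_B$, where $\Gamma_B$ depends only on $f$. A fourth fold gives an estimate $\hat H_B^3$ of $\Gamma_B^{-1}$. It uses covariates observed at all doses, so it is available even when most fine cubes are empty.

Using six more folds, define cube by cube

$$\hat\lambda=\phi_Q^\top\hat H_Q^0\int_Q\phi_QZ\,d\hat P_0,\qquad \hat w_i=\phi_Q^\top\hat H_Q^i\int_Q\phi_Q\,d\hat\mu_i\quad(i=1,2),$$

$$\hat g=\phi_R^\top(\mathrm{Id}\otimes\hat H_B^3)\int_R\phi_R\,d\hat P_3,$$

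and finally

$$\hat\Theta=\int K\hat\lambda\,d\hat\mu_4+\int K(Z-\hat\lambda)\,\hat w_1(2-\hat w_2\hat g)\,d\hat P_4. \tag{3}$$

This has the doubly robust form of Kennedy et al. (2017). Its weight is one Newton step from a coarse estimate of $1/g$ toward a fine one. The use of separate folds follows Newey and Robins (2018), and the series (2) is the device behind higher-order influence function estimators (Robins et al., 2008; Liu et al., 2017).

**Lemma 1.** Let $W$ be an interval of length $h$ with endpoints on the coarse grid. Suppose that $K$ vanishes outside $W$, is a polynomial of degree at most $2k$ on $W$, and satisfies $|K|\lesssim1/h$. Suppose that $\bar F_t(y)\lesssim\tau$ on $W$, and let $\lambda^*=\sup_{W\times[0,1]^d}\lambda$. Under Assumption 2.1,

$$|E\hat\Theta-\Theta|\lesssim m^{-s_1}\min(\tau,m^{-s_2})+M^{-2s_1}\min(\tau,M^{-s_2})+N^{-2},$$

$$\mathrm{Var}(\hat\Theta)\lesssim\frac{\tau}{Nh}\Big(1+\frac{m^{d+1}}N+\lambda^*\log^2N\Big).$$

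**Remark 2.** The first bias term explains $\sigma$. To reach accuracy $r$, the Pareto approximation must be used at tail probability $\tau=r^{1/\rho}$. The relative bias there is $m^{-s_1}\min(1,m^{-s_2}/\tau)$, which is at most $r$ exactly when $m\ge r^{-1/\sigma}$. An approximation of $\lambda$ with error $m^{-s_2}$ is of no help while that error exceeds the tail probability itself.

## 4 Estimating the Tail Index, the EQTE and the EATE

Put $\sigma'=\max\{2s_1,\rho(2s_1+s_2)/(1+\rho)\}$, which exceeds $\sigma$, and let

$$r=N^{-1/D}+N^{-2\sigma/(\sigma D+d+1)}+\Big(\frac{\log^2N}N\Big)^{\sigma/d}+\Big(\frac{\log^2N}N\Big)^{\sigma'/(d+1)}. \tag{4}$$

Take $\tau=r^{1/\rho}$ and $m=M\lceil r^{-1/\sigma}/M\rceil$. For $t\in\{t_1,t_2\}$, choose intervals $t\in W'\subset W$ with endpoints on the coarse grid and lengths $h'\asymp h/\log N$ and $h\asymp r^{1/\beta}$. This is possible because $\beta D>d+1$. In the remaining fold, let $\hat y$ be the unweighted empirical $(1-\tau)$-quantile of the outcomes with $T\in W$.

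Let $U(t')$ have coordinates $\{(t'-t)/h\}^i$, $0\le i\le k$. Use (3) to estimate every entry of

$$G=\frac1h\int_WUU^\top\bar F_{t'}(\hat y)\,dt',\qquad b=\frac1h\int_WU\,\bar F_{t'}(e\hat y)\,dt'.$$

Define $\hat\gamma(t)$ by letting $e^{-1/\hat\gamma(t)}$ be the first coordinate of $\hat G^{-1}\hat b$, clipped to $[e^{-\xi_+},e^{-\xi_-}]$.

Let $K'$ be the polynomial of degree at most $k$ on $W'$ such that $\int_{W'}K'\Phi=\Phi(t)$ for every polynomial $\Phi$ of degree at most $k$. Let $\hat F$ be (3) with weight $K'$ and threshold $\hat y$. Following Weissman (1978) and Huang et al., set

$$\hat q_t=\hat y\,(\hat F/p_N)^{\hat\gamma(t)},\qquad \widehat{\mathrm{TM}}_t=\frac{\hat q_t}{1-\hat\gamma(t)},$$

and estimate the effects by ratios. Any values may be used if $\hat G$ is singular or $\hat F\le0$.

**Theorem 4.1.** Under Assumption 2.3, these estimators attain the rate (4) over $\mathcal P$ for each target in (1). If $g$ is known, the rate $N^{-1/D}$ is attainable.

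## 5 Lower Bounds and Minimax Rates

**Theorem 5.1.** Under Assumption 2.3, the following are lower bounds for each target in (1):

(i) $N^{-1/D}$, even if $f\equiv g\equiv1$ is known;

(ii) $N^{-2\sigma/(\sigma D+d+1)}$ when $\sigma D<d+1$, even if $f\equiv1$ is known;

(iii) $N^{-\sigma/d-\epsilon}$ for every $\epsilon>0$, when $\sigma D\le d-1$.

In every law used in the proof, $g$ and $S$ are infinitely differentiable, and the counterfactual tails are exactly Pareto beyond a finite point.

**Remark 3.** A change of order $r$ in the tail index changes the tail probability by a relative amount $rj$ at a distance $j$ above the threshold, on the logarithmic scale. The observable range of $j$ has length of order $\log N$. When $\sigma=s_1$, concealing this whole range with a single perturbation of $g$ loses a logarithmic factor. The proof of (ii) therefore confounds each layer of the tail in its own slab of the covariate space, at its own scale.

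**Corollary 5.2.** Under Assumption 2.3, the following hold for each target in (1).

(i) The rate $N^{-1/D}$ is attainable if and only if $\sigma D\ge d+1$. It is then the minimax rate.

(ii) Suppose also that $s_2\le\max(d-1,1/\rho)s_1$. If $d-1<\sigma D<d+1$, the minimax rate is $N^{-2\sigma/(\sigma D+d+1)}$. If $\sigma D\le d-1$, the rate $(\log^2N/N)^{\sigma/d}$ is attainable, and the exponent $\sigma/d$ cannot be increased.

In particular, the minimax exponent does not depend on $s_2$ in the range $0<s_2\le s_1/\rho$. For comparison, the full sum $s_1+s_2$ is available at a fixed outcome level.

**Corollary 5.3.** Suppose that $d<2\beta$ and $(s_1+s_2)(2+1/\beta)>d+1$. For fixed $t$ and $y$, $\bar F_t(y)$ can be estimated with error $O_P(N^{-\beta/(2\beta+1)}\log N)$, uniformly over $\mathcal P$.

Up to the logarithm, this is the usual regression rate for a randomized dose.

## 6 Numerical Illustration

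Take Lipschitz nuisance functions, $s_1=s_2=1$, and $\beta=3$. The table gives the exponent of $1/N$ for the targets (1) when $\rho=1$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| Limit imposed by $k_Nh\delta_N^2\to0$ | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 | 1/11 |
| Minimax, $g$ unknown | 3/10 | 3/10 | 3/11 | 6/25 | 1/5 | 1/8 |
| Minimax, $g$ known | 3/10 | 3/10 | 3/10 | 3/10 | 3/10 | 3/10 |

The first row inserts the usual uniform rate $\delta_N=(\log N/N)^{s_1/(2s_1+d+1)}$ (Stone, 1982) into the condition of Huang et al. It describes the range of their guarantee. The second row shows how far any method can improve on it.

Now fix $d=3$ and vary $\rho$. Corollary 5.3 applies for every $\rho$, so unknown weights cost at most a logarithm at fixed levels. In the tail,

$$\sigma D=\frac73+\frac1\rho\quad(\rho\le1),\qquad \sigma D=\frac{2+14\rho/3}{1+\rho}\quad(\rho\ge1).$$

By Corollary 5.2, unknown weights cost a power of $N$ exactly when $3/5<\rho<3$. For smaller $\rho$, the tail rate is slow enough to absorb the confounding error. For larger $\rho$, the threshold is shallow enough for outcome smoothness to remove it.

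## 7 Conclusion and Discussion

Under Assumption 2.3, we have found the exact condition under which unknown weights leave the rate for extreme effects unchanged. It depends on the nuisance functions through $\sigma$, which discounts outcome smoothness and may ignore it altogether.

Two ranges remain open. We do not treat indices that violate Assumption 2.3(i). Also, when $\sigma D<d+1$ and $s_2>\max(d-1,1/\rho)s_1$, the last term of (4) can dominate, and then our bounds do not match.

The model bounds the derivatives of $S$ by a constant. Requiring them to shrink in proportion to the tail probability gives a smaller model, to which our lower bounds need not apply. Finally, our estimator uses the smoothness indices and is designed to establish rates. Adaptation and confidence intervals are left for further work.

## Supplementary Material

All statements are for sufficiently large $N$.

### S.1 Preliminary lemmas

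**Lemma 2.** Suppose that the cubes have volume $v$ with $nv\gtrsim\log^2N$, and that the sampling density lies in $[L^{-2},L^2]$. Then the matrices (2) are independent across cubes. If $\Gamma$ is the true Gram matrix,

$$\|E\hat H-\Gamma^{-1}\|\lesssim N^{-2},\qquad E\|\hat H-E\hat H\|^2\lesssim\frac{\log N}{nv},\qquad E\|\hat H\|^2\lesssim1.$$

*Proof.* Independence follows from Poisson sampling. We use the Frobenius norm. Put $A_l=\mathrm{Id}-L^{-2}\hat\Gamma_l$ and $A=EA_l$. The eigenvalues of $A$ lie in $[0,1-L^{-4}]$, and $E\hat H=(\mathrm{Id}-A^{J_0+1})\Gamma^{-1}$. This gives the first bound.

The basis functions are $O(v^{-1/2})$, so $\varsigma^2:=E\|A_l-A\|^2\lesssim J_0/(nv)\to0$. Hence $EA_l^2\preceq\vartheta^2\,\mathrm{Id}$ for a constant $\vartheta\in(1-L^{-4},1)$. Consequently $E\|A_lC\|^2\le\vartheta^2E\|C\|^2$ for any matrix $C$ independent of $A_l$. The identity

$$A_1\cdots A_j-A^j=\sum_{l=1}^jA_1\cdots A_{l-1}(A_l-A)A^{j-l}$$

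shows that its left side has $L^2$ norm at most $j\vartheta^{j-1}\varsigma$. Summing over $j$ gives the second bound, and the third follows. ∎

The next lemma serves all three lower bounds. Here $r$ denotes any sequence with $N^{-1/D}\le r\le N^{-c}$ for some $c>0$. Put

$$h=r^{1/\beta},\quad \tau=r^{1/\rho},\quad \xi_0=(\xi_-+\xi_+)/2,\quad u_0=\xi_0^{-1}\log(1/\tau),\quad J=\lceil2\log N\rceil.$$

Let $\varphi\in C_c^\infty(-1,1)$ satisfy $0\le\varphi\le1=\varphi(0)$. Let $\chi\ge0$ be smooth, with $\chi(v)=0$ for $v\le0$ and $\chi(v)=v$ for $v\ge1$. In terms of $u=\log y$ and a small constant $\varepsilon>0$, define

$$F^-(t,u)=e^{-\xi_0u},\qquad F^+(t,u)=\exp\Big\{-\xi_0u+\varepsilon r\,\varphi\Big(\frac{t-t_1}h\Big)\chi(u-u_0)\Big\}.$$

Write $F^\pm=F^0\pm\Delta$. Using integer translates in $u$ of a fixed smooth partition of unity, decompose

$$\Delta=\sum_{j=1}^J\Delta_j+\Delta_\infty .$$

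Here $\Delta_j$ is supported in $j-2<u-u_0<j$. The remainder $\Delta_\infty$ vanishes for $u\le u_0+J-1$ and equals $\Delta$ for $u\ge u_0+J$.

**Lemma 3.** Let $f$ be a density. Let $V_1,\dots,V_J$ be smooth functions on $[t_1-h,t_1+h]\times[0,1]^d$ with $\int V_j(t,x)f(x)\,dx=1$. Suppose either that all $V_j\equiv1$, or that for some $\delta\in[r^{1/\sigma},h]$ and all multi-indices $i$,

$$|\partial^iV_j|\le C_i\,\delta^{\sigma-s_1-|i|}/(rj). \tag{5}$$

Then the following hold for small enough $\varepsilon$.

(i) Both $F^+$ and $F^-$ satisfy Assumption 2.2, and their values of each target in (1) differ by at least a constant times $\varepsilon r$.

(ii) The functions $S^\pm=F^0\pm\Delta_\infty\pm\sum_{j\le J}\Delta_jV_j$ are conditional survival functions. They satisfy $\|S^\pm\|_{s_2}\le L$ for each $u$, and $\int S^\pm f\,dx=F^\pm$.

(iii) Put $p^0=-\partial_uF^0$ and $\ell_j=\partial_u\Delta_j/p^0$. Up to $O(N^{-2})$ in total variation, the conditional density of $\log Y$ under $S^\pm$ is $p^0(1\mp\sum_j\ell_jV_j)$. Each $\ell_j$ vanishes for $|t-t_1|\ge h$, and

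$$|\ell_j|\lesssim\varepsilon rj,\qquad \int\ell_jp^0\,du=0,\qquad \int\ell_j^2p^0\,du\lesssim\varepsilon^2r^2\tau j^2e^{-j}. \tag{6}$$

*Proof.* (i) Under $F^+$ we have $1/\gamma(t)=\xi_0-\varepsilon r\varphi\{(t-t_1)/h\}$. The difference $\xi_t(y)-1/\gamma(t)$ is $O(\varepsilon r)$ and vanishes for $u\ge u_0+1$. For smaller $u$, $(F^+)^\rho\gtrsim r$. Also $\|\log F^+(\cdot,u)\|_\beta\le(\xi_0+C\varepsilon)u$, because $rh^{-\beta}=1$. This verifies Assumption 2.2 for $F^+$, and it is immediate for $F^-$.

Under either law, $\log q_t(\alpha_N)=u_0+\gamma(t)\log(\tau/p_N)$ and $\mathrm{TM}_t=q_t/\{1-\gamma(t)\}$. Both increase with $\gamma(t)$. Assumption 2.3(ii) gives $\log(\tau/p_N)\asymp\log(1/p_N)$. The laws agree at $t_2$, and their tail indices at $t_1$ differ by order $\varepsilon r$. This proves the separation.

(ii) The formula for the marginals is immediate. Since $rJ\to0$, differentiation gives

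$$|\partial_t^i\Delta|\le C_i\varepsilon r\tau h^{-i},\qquad |\partial_t^i\Delta_j|+|\partial_t^i\partial_u\Delta_j|\le C_i\varepsilon rj\,h^{-i}e^{-\xi_0u}\quad(j\le J). \tag{7}$$

At most two $\Delta_j$ are nonzero at any $u$. Because $\sigma\ge s_1$, we have $rj|V_j|\lesssim1$. Hence $-\partial_uS^\pm=\xi_0e^{-\xi_0u}\{1+O(\varepsilon)\}>0$ for $u\le u_0+J$. For larger $u$, and also for $u\le u_0$, $S^\pm=F^\pm$. Thus $S^\pm$ are survival functions.

A function whose derivatives of each order $i$ are $O(A\delta^{-i})$, with $\delta\le1$, has $s$-Hölder norm $O(A\delta^{-s})$. By (7) and Assumption 2.3(i),

$$\|\Delta\|_{s_2}+\|\Delta_\infty\|_{s_2}\lesssim\varepsilon r^{1+1/\rho-s_2/\beta}\le\varepsilon.$$

This settles the case $V_j\equiv1$, in which $S^\pm=F^\pm$. Under (5), use $\delta\le h$ and $\tau\le\delta^{\sigma/\rho}$ to get

$$\|\Delta_jV_j\|_{s_2}\lesssim\varepsilon\tau\delta^{\sigma-s_1-s_2}\le\varepsilon\,\delta^{\sigma(1+1/\rho)-s_1-s_2}\le\varepsilon.$$

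The last step uses $\sigma\ge\rho(s_1+s_2)/(1+\rho)$. Therefore $\|S^\pm\|_{s_2}\le1+C\varepsilon\le L$.

(iii) Deleting $\Delta_\infty$ leaves a survival function, by the same argument as in (ii). The law changes only on $\{u\ge u_0+J-1\}$, which has probability $O(N^{-2})$. The bounds (6) follow from (7), the support of $\Delta_j$, and $\xi_0>1$. ∎

### S.2 Proof of Lemma 1

Let $v=M^{-(d+1)}$ and $\lambda_Q=v^{-1}\int_Q\lambda$. Sums over $Q$ run over the coarse cubes in $W\times[0,1]^d$, so $\sum_Qv\lambda_Q\lesssim h\tau$.

**Step 1: bias.** Let $\bar\lambda$ and $\bar w$ be the $L^2(g\,d\mu)$ projections of $\lambda$ and $1/g$ on the coarse piecewise polynomials. Let $\bar g$ be the $L^2(\mu)$ projection of $g$ on the fine piecewise polynomials. By Lemma 2, these are the means of $\hat\lambda$, $\hat w_i$ and $\hat g$ up to $O(N^{-2})$.

On each cube, the supremum of a projection is at most a constant times the average absolute value of the projected function. Comparison with Taylor polynomials gives

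$$|\bar\lambda|\lesssim\lambda_Q,\qquad |\lambda-\bar\lambda|\lesssim M^{-s_2},\qquad |\varrho|\lesssim M^{-s_1},\qquad |g-\bar g|\lesssim m^{-s_1},$$

where $\varrho=1-g\bar w$. By independence of the folds,

$$E\hat\Theta-\Theta=\int K(\lambda-\bar\lambda)\{g\bar w(2-\bar w\bar g)-1\}\,d\mu+O(N^{-2}).$$

The expression in braces equals

$$\bar w(g-\bar g)-\varrho\bar w(g-\bar g)-\varrho^2.$$

The last two terms are $O(M^{-2s_1})$, and $\int|K||\lambda-\bar\lambda|\,d\mu\lesssim\min(\tau,M^{-s_2})$. They give the second term of the bias bound.

For the first term, let $\lambda'$ be any fine piecewise polynomial of coordinate degree at most $k$. Then $K\bar w(\lambda'-\bar\lambda)$ has coordinate degree at most $4k$ on each fine cube, so it is orthogonal to $g-\bar g$. We may therefore replace $\bar\lambda$ by $\lambda'$. Taking $\lambda'=0$, or the Taylor polynomial of $\lambda$ on each fine cube, bounds the contribution by $Cm^{-s_1}\min(\tau,m^{-s_2})$.

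**Step 2: conditional variance.** Let $\mathcal F$ be generated by $\hat\mu_1,\hat\mu_2,\hat\mu_4$ and the $\hat H_B^3$. Given $\mathcal F$, the contributions $\hat\Theta_Q$ of the coarse cubes are independent. Hence $E\,\mathrm{Var}(\hat\Theta|\mathcal F)\le\sum_QE\hat\Theta_Q^2$.

Lemma 2 and the Poisson second moment formula give

$$E\sup_Q\hat\lambda^2\lesssim\lambda_Q^2+\frac{\lambda_Q}{nv},\qquad E\sup_Q\hat w_i^2\lesssim1,\qquad E\hat\mu_4(Q)^2\lesssim v^2.$$

Put $\Xi=1+|\hat g|$ and $\nu=m^{d+1}/n$. On a fine cube $R$, $|\hat g|\lesssim\|\hat H_B^3\|m^{d+1}\hat P_3(R)$. Therefore

$$E\,\Xi(z)\Xi(z')\lesssim1+\nu\,\mathbb 1\{z,z'\text{ lie in the same fine cube}\}.$$

Using $\nu\int_R\lambda\le1/n$, we obtain

$$E\Big(\int_QZ\,\Xi\,d\hat P_4\Big)^2\lesssim(v\lambda_Q)^2+\frac{(1+\nu)v\lambda_Q}n.$$

The same bound holds with $Z$ and $\lambda_Q$ replaced by one. Now

$$h|\hat\Theta_Q|\lesssim\hat\mu_4(Q)\sup_Q|\hat\lambda|+\sup_Q|\hat w_1|\Big(1+\sup_Q|\hat w_2|\Big)\int_Q\Big(Z+\sup_Q|\hat\lambda|\Big)\Xi\,d\hat P_4.$$

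The folds are independent, $\lambda_Q\le1$ and $nv\ge1$. It follows that

$$h^2E\hat\Theta_Q^2\lesssim(v\lambda_Q)^2+(1+\nu)v\lambda_Q/n.$$

Since $v\lambda_Q\lesssim\lambda^*\log^2N/N$, the sum over $Q$ obeys the asserted variance bound.

**Step 3: variance of the conditional mean.** Let $\tilde w_i$ and $\tilde g$ be the conditional means of $\hat w_i$ and $\hat g$ given $\mathcal F$. Then

$$E(\hat\Theta|\mathcal F)=\int K\,E\hat\lambda\,d\hat\mu_4+\int K(\lambda-E\hat\lambda)\,g\,\tilde w_1(2-\tilde w_2\tilde g)\,d\mu.$$

Since $|E\hat\lambda|\lesssim\lambda_Q$, the first term has variance $O(\lambda^*\tau/n)$.

The fields $\tilde w_1,\tilde w_2,\tilde g$ are mutually independent and have bounded second moments. Each is also independent across columns $[0,1]\times B$. The covariate cubes $B$ have volume $v_0=M^{-d}$ for $\tilde w_i$ and $v_0=m^{-d}$ for $\tilde g$. Each field has pointwise variance $O\{\log N/(nv_0)\}$, by the Poisson variance formula or Lemma 2.

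Replace the fields by their means one at a time. The centered second term becomes a sum of three terms $\int A(\zeta-E\zeta)\,d\mu$. Here $\zeta$ is one of the fields, $A$ is independent of $\zeta$, and $(EA^2)^{1/2}\lesssim|K|(\lambda+\lambda_Q)$. Different columns are uncorrelated, so each term has second moment at most a constant times

$$\frac{\log N}{nv_0}\sum_B\Big\{\int_{[0,1]\times B}|K|(\lambda+\lambda_Q)\,d\mu\Big\}^2\lesssim\frac{\log N}{nv_0}\,v_0\lambda^*\tau.$$

This is also within the asserted bound. ∎

### S.3 Proof of Theorem 4.1

Integrating the first inequality of Assumption 2.2, and using $\xi_t\ge\xi_-$, gives

$$\log\frac{\bar F_t(y')}{\bar F_t(y)}=-\frac{\log(y'/y)}{\gamma(t)}+O\{\bar F_t(y)^\rho\}\quad\text{uniformly in }y'\ge y. \tag{8}$$

Thus $1/\gamma$ is the pointwise limit of $-\log\bar F_t(y)/\log(ey)$, and so $\|1/\gamma\|_\beta\le L$.

**Step 1: the threshold.** We have $Nh\tau\gtrsim r^{-2}\to\infty$. By the probability integral transform, $P(Y>y|T\in W)$ evaluated at $\hat y$ is $\tau\{1+o_P(1)\}$, uniformly over $\mathcal P$. By the bounds on $g$, this probability is comparable to the average of $\bar F_{t'}(\hat y)$ over $W$.

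Since $\bar F_{t'}(y)\le y^{-\xi_-}$, it follows that $\log\hat y\lesssim\log N$ with probability tending to one. Then $\log\bar F_{t'}(\hat y)$ varies by $O(h^{\min(\beta,1)}\log N)=o(1)$ over $W$. Hence $\bar F_{t'}(\hat y)\asymp\tau$ on $W$. We condition on such a value of $\hat y$.

**Step 2: the linear functionals.** The function $\lambda(t',\cdot)$ is nonnegative, is Hölder of order $s=\min(s_2,1)$, and has integral $O(\tau)$. Integrating over a ball around its maximum gives $(\lambda^*)^{1+d/s}\lesssim\tau$. Thus $\lambda^*\log^2N\to0$.

The first two terms of (4) give $1+m^{d+1}/N\lesssim Nr^D$. The third gives $m^d\lesssim N/\log^2N$, as Lemma 1 requires. The fourth gives $M\gtrsim r^{-1/\sigma'}$. Together with $m\ge r^{-1/\sigma}$ and the definitions of $\sigma$ and $\sigma'$, this yields

$$m^{-s_1}\min(\tau,m^{-s_2})+M^{-2s_1}\min(\tau,M^{-s_2})+N^{-2}\lesssim r\tau.$$

By Lemma 1, the entries of $\hat G-G$ and $\hat b-b$ are $O_P(r\tau)$. The error of $\hat F$ for $\int_{W'}K'\bar F_{t'}(\hat y)\,dt'$ is $O_P(r\tau\sqrt{\log N})$.

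**Step 3: the tail index.** By (8), $\bar F_{t'}(e\hat y)=\bar F_{t'}(\hat y)\{e^{-1/\gamma(t')}+O(r)\}$ on $W$. The function $e^{-1/\gamma}$ differs from its Taylor polynomial at $t$ by $O(h^\beta)=O(r)$. All eigenvalues of $G$ are of order $\tau$. Hence the first coordinate of $G^{-1}b$ is $e^{-1/\gamma(t)}+O(r)$. Step 2 now gives $\hat\gamma(t)-\gamma(t)=O_P(r)$.

**Step 4: extrapolation.** For $t+h'z\in W'$,

$$\log\frac{\bar F_{t+h'z}(\hat y)}{\bar F_t(\hat y)}=\sum_{1\le i<\beta}c_iz^i+O(r\log N),\qquad |c_i|\lesssim(h')^i\log N\lesssim h^i.$$

The exponential of the sum differs from its Taylor polynomial of degree $k$ by $O(h^{k+1})=O(r)$. The reproducing property of $K'$ and Step 2 therefore give $\hat F/\bar F_t(\hat y)=1+O_P(r\log N)$.

Since $p_N/\tau\to0$, (8) gives

$$\log q_t(\alpha_N)=\log\hat y+\gamma(t)\log\frac{\bar F_t(\hat y)}{p_N}+O(r),$$

$$\frac{\mathrm{TM}_t(\alpha_N)}{q_t(\alpha_N)}=1+\int_1^\infty\frac{\bar F_t\{zq_t(\alpha_N)\}}{p_N}\,dz=\frac1{1-\gamma(t)}+O(r).$$

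Because $\log N\lesssim\log(1/p_N)$ and $\gamma,\hat\gamma\le1/\xi_-<1$, both logarithmic errors are $O_P\{r\log(1/p_N)\}$. Applying this at $t_1$ and $t_2$ proves the first assertion.

If $g$ is known, replace (3) by $\int KZg^{-1}d\hat P_4$. This is unbiased, with variance $O\{\tau/(Nh)\}$, so the same argument applies with $r=N^{-1/D}$. ∎

### S.4 Proof of Theorem 5.1

In each case we choose $(f,g,V_1,\dots,V_J)$, possibly at random, and use $S^+$ or $S^-$ from Lemma 3. Potential outcomes are generated by conditional quantile transforms of a uniform variable independent of $(T,X)$, so unconfoundedness holds.

This gives two priors on $\mathcal P$. The target is constant under each, and the two values differ by at least a constant times $\varepsilon r$. If the two mixture laws of the sample are within $1/2$ in total variation, every test between them has an error probability of at least $1/4$. Then $r$ is a lower bound.

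We may use the densities in Lemma 3(iii), at a total cost of $O(1/N)$. We also use that total variation is at most the Hellinger distance $H$, and that $H^2$ is subadditive over products.

Fix $\phi\in C^\infty(\mathbb R)$ supported on $[0,1]$, with $|\phi|\le1$, $\phi(1-z)=-\phi(z)$, and $\phi>0$ on $(0,1/2)$. The *bump* on a cube is the tensor product of copies of $\phi$, rescaled to that cube. Below, $c$ is a small constant chosen before $\varepsilon$.

**Part (i).** Take $r=N^{-1/D}$ and $f\equiv g\equiv V_j\equiv1$. By (6), the squared Hellinger distance between the samples is $O(N\varepsilon^2hr^2\tau)=O(\varepsilon^2)$.

**Part (ii), construction.** Take $r=N^{-2\sigma/(\sigma D+d+1)}$, $\delta=r^{1/\sigma}$ and $f\equiv1$. For $j\le J$, put

$$a_j=c\,\delta^{s_1}j^3,\qquad \delta_j=\delta j^{3/s_1}.$$

Since $\sigma<(d+1)/D<\beta$, we have $r\ge N^{-1/D}$, $\delta_J/h\to0$ and $N\delta_J^{d+1}\to0$.

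Choose $2J$ disjoint slabs in the first covariate, two of width $1/(4j^2)$ for each $j$. Pack both slabs of type $j$ with cubes of side $\delta_j$. In the dose direction, use the grid $\delta_j\mathbb Z$ for one slab and $\delta_j(\mathbb Z+1/4)$ for the other. Keep the dose intervals that meet $[t_1-h,t_1+h]$. This gives $O(h\delta_j^{-(d+1)})$ cubes of type $j$ in $[0,1]^{d+1}$.

Let $\zeta_j$ be the sum of their bumps, multiplied by independent uniform signs. Define

$$g=1+\sum_ja_j\zeta_j,\qquad I_j(t)=\int\frac{\zeta_j^2}{1+a_j\zeta_j}\,dx,\qquad V_j=-\frac{\zeta_j}{a_jI_j(1+a_j\zeta_j)}.$$

Each bump integrates to zero in $t$, so $g$ is a conditional density. The bumps lie on nonoverlapping cubes and $a_j\delta_j^{-s_1}=c$, so $\|g-1\|_{s_1}\lesssim c$.

Reflection in one covariate shows that $I_j$ does not depend on the signs. The shifted grids ensure that the dose factors of the two slabs have no common zero on $[t_1-h,t_1+h]$. On that interval, therefore, $I_j\asymp j^{-2}$ and $|\partial_t^iI_j|\le C_ij^{-2}\delta_j^{-i}$. Hence $|\partial^iV_j|\le C_i\delta^{-s_1-|i|}/j$, which is (5). Finally,

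$$\int\frac{\zeta_j}{1+a_j\zeta_j}\,dx=\int\zeta_j\,dx-a_jI_j=-a_jI_j,$$

so $\int V_j\,dx=1$. Lemma 3 applies.

**Part (ii), distance.** The joint density of $(T,X,\log Y)$ is

$$p^0\Big\{1+\sum_j\zeta_j\Big(a_j\pm\frac{\ell_j}{a_jI_j}\Big)\Big\},$$

where $\ell_j/I_j$ is read as zero when $\ell_j=0$. Under either hypothesis and any signs, the probability of a cube equals its volume. We may therefore condition on the allocation of observations to cubes. The cubes are then independent, and observations outside them have a common law.

Consider a cube $R$ of type $j$, with bump $\Phi$, that contains observations $O_1,\dots,O_l$. Use the reference density $p^0/|R|$ for each observation, and put

$$v^\pm=\Phi\{a_j\pm\ell_j/(a_jI_j)\}.$$

These functions have mean zero. By (6), $|v^\pm|\le1/2$ for small $\varepsilon$. Averaging over the sign gives the relative densities

$$\Lambda^\pm=\frac12\prod_i\{1+v^\pm(O_i)\}+\frac12\prod_i\{1-v^\pm(O_i)\}=\sum_{|\mathcal I|\text{ even}}\ \prod_{i\in\mathcal I}v^\pm(O_i),$$

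and $\Lambda^\pm\ge2^{-l}$.

Let $A$ and $B$ be the squared $L^2$ norms of $a_j\Phi$ and $\Phi\ell_j/(a_jI_j)$. These two functions are orthogonal by (6). Thus $\|v^\pm\|^2=A+B\le1/4$ and $\langle v^+,v^-\rangle=A-B$. Moreover,

$$AB\lesssim\varepsilon^2r^2\tau j^6e^{-j}.$$

Products over different sets $\mathcal I$ are orthogonal, so

$$\|\Lambda^+-\Lambda^-\|^2=2\sum_{i\text{ even}}\binom li\{(A+B)^i-(A-B)^i\}\le8\cdot2^lAB\,\mathbb 1(l\ge2).$$

Here we used $(A+B)^i-(A-B)^i\le2i(A+B)^{i-2}AB\le4AB$ for even $i\ge2$. Since $\Lambda^-\ge2^{-l}$, the squared Hellinger distance on this cube is at most $8\cdot4^lAB\,\mathbb 1(l\ge2)$.

The count $l$ is binomial with mean $N\delta_j^{d+1}\le1$, so $E\{4^l\mathbb 1(l\ge2)\}\lesssim(N\delta_j^{d+1})^2$. Summing over all cubes gives

$$H^2\lesssim\varepsilon^2N^2hr^2\tau\delta^{d+1}\sum_{j\ge1}j^{6+3(d+1)/s_1}e^{-j}\lesssim\varepsilon^2N^2r^{D+(d+1)/\sigma}=\varepsilon^2.$$

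This proves (ii).

**Part (iii), construction.** Fix $\iota>0$ with $(1+\iota)\sigma/d<\min(1/D,\sigma/d+\epsilon)$. Choose an integer $k_0>1/\iota$ and put $n_0=2^{k_0+1}$. Let $b_0,\dots,b_{n_0-1}$ be equally spaced from $-1/2$ to $1/2$. Let $\eta_i=1$ if the binary digit sum of $i$ is even, and $\eta_i=-1$ otherwise. These are the classical Prouhet–Thue–Morse signs.

The identity $\sum_i\eta_iz^i=\prod_{l=0}^{k_0}(1-z^{2^l})$ shows that $\sum_i\eta_i\Psi(b_i)$ is an iterated difference of order $k_0+1$. By the mean value theorem, for smooth $\Psi$,

$$\sum_i\eta_i\Psi(b_i)=c_0\Psi^{(k_0+1)}(b^*)\quad\text{for some }b^*\in[-1/2,1/2], \tag{9}$$

where $c_0\ne0$ depends only on $k_0$.

Choose $\delta\asymp N^{-(1+\iota)/d}$ with $1/\delta$ a multiple of $n_0$, and put $r=\delta^\sigma/J$. Then $r\ge N^{-1/D}$. Also $r^{1/\sigma}\le\delta\le h$, because $\sigma<\beta$.

Partition $[0,1]^d$ into cubes of side $\delta$, and arrange them in groups of $n_0$. Independently in each group, assign the pairs $(b_i,\eta_i)$ to the cubes by a uniform permutation. On a cube with label $i$, set $f=1+b_i$ and $\eta=\eta_i$. Then $f$ is a density with values in $[1/2,3/2]$.

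Let $\zeta(x)$ be the sum of the bumps of all these cubes, and let $a=c\delta^{s_1}$. Fix a smooth function $\psi$ with $\int_0^1\psi=0$ and $\psi=1$ near $t_1$. Define

$$g=1+\frac{a\psi(t)\zeta}{f},\qquad I=\int\frac{\eta\zeta^2}{f+a\zeta}\,dx,\qquad V_j=-\frac{\eta\zeta}{aI(f+a\zeta)}.$$

The bumps vanish to all orders where $f$ and $\eta$ jump. Hence $g$ is a smooth conditional density with $\|g-1\|_{s_1}\lesssim c$.

The number $I$ does not depend on the permutations. It equals $n_0^{-1}\sum_i\eta_i\Psi(b_i)$ for $\Psi(b)=\int\Phi^2/(1+b+a\Phi)$, where $\Phi$ is the bump on the unit cube. By (9), $|I|\asymp1$. Thus $|\partial^iV_j|\le C_i\delta^{-s_1-|i|}$, which implies (5). Since $\int\eta\zeta\,dx=0$, we also have $\int V_jf\,dx=1$. Lemma 3 applies.

**Part (iii), distance.** The joint density is

$$p^0\Big\{f+a\psi\zeta\pm\frac{\eta\zeta}{aI}\sum_j\ell_j\Big\}.$$

On a cube with label $i$, it is affine in $(b_i,\pm\eta_i)$.

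Suppose that a group contains at most $k_0$ observations, lying in $l$ distinct cubes. The product of their densities has the form $\prod_{e=1}^l\Psi_e(b_{i_e},\pm\eta_{i_e})$. The $\Psi_e$ are polynomials whose degrees sum to at most $k_0$, and $(i_1,\dots,i_l)$ is a uniform tuple of distinct labels.

By inclusion and exclusion, the mean of this product is a polynomial in the sums

$$\sum_i\ \prod_{e\in\mathcal I}\Psi_e(b_i,\pm\eta_i),\qquad \mathcal I\subset\{1,\dots,l\}.$$

As $\eta_i^2=1$, each sum equals $\sum_i\Upsilon_0(b_i)\pm\sum_i\eta_i\Upsilon_1(b_i)$ for polynomials $\Upsilon_0,\Upsilon_1$ of degree at most $k_0$. The second part vanishes by (9).

The permutations in different groups are independent. The two mixture densities therefore agree whenever no group contains more than $k_0$ observations. Each group has probability $n_0\delta^d$, so the total variation distance is at most a constant times

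$$\delta^{-d}(N\delta^d)^{k_0+1}\asymp N^{1-\iota k_0}\to0.$$

Since $r\ge N^{-\sigma/d-\epsilon}$, this proves (iii). ∎

### S.5 Proofs of Corollaries 5.2 and 5.3

If $\sigma D\ge d+1$, the second exponent in (4) is at least $1/D$, and the last two exceed $1/D$. So $r\asymp N^{-1/D}$, matching Theorem 5.1(i). If $\sigma D<d+1$, the exponent in Theorem 5.1(ii) is below $1/D$. This proves Corollary 5.2(i).

For part (ii), suppose first that $\rho s_2\le s_1$. Then $\sigma=s_1$ and $\sigma'\ge2\sigma$. Otherwise $s_2\le(d-1)s_1$, and

$$\frac{\sigma'}\sigma\ge\frac{2s_1+s_2}{s_1+s_2}\ge1+\frac1d.$$

In both cases the fourth term of (4) is at most the third. The second term dominates when $d-1<\sigma D<d+1$, and the third dominates when $\sigma D\le d-1$. Theorem 5.1(ii) and (iii) complete the proof.

For Corollary 5.3, apply Lemma 1 with $\tau=1$, $m=M$ and $h\asymp N^{-1/(2\beta+1)}$. A window of this length exists because $d<2\beta$. Choose $K$ to reproduce the value at $t$ of polynomials of degree at most $k$. For fixed $y$, the function $t\mapsto\bar F_t(y)$ has bounded $\beta$-Hölder norm. The total error is therefore

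$$O_P\{h^\beta+M^{-s_1-s_2}+(Nh)^{-1/2}\log N\},$$

and the middle term is negligible by hypothesis. ∎
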